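# Beyond the thermodynamic length: sharp Jarzynski asymptotics for Langevin dynamics with one controlled reaction coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best long-time accuracy of Jarzynski's formula for an inertial Langevin system steered by a deterministic protocol for one reaction coordinate. The level sets of the coordinate are assumed compact, connected and regular; if they are curved, the kinetic energy is measured in a metric transported with them. For every real exponential moment of the work, we compute the optimal correction of order $1/\tau$, where $\tau$ is the duration, under a speed limit $K$. If $1/\tau\ll K\ll\tau$ and the conditional potentials form an embedded curve, the optimal constant is the squared thermodynamic length. If $K\gg\tau$, it is the squared distance within the *convex hull* of these potentials, and it is approached by rapidly oscillating protocols. The lower bounds require no slow-variation ansatz. In an example, the first constant is exponential in a barrier height and the second is at most polynomial.

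*Keywords:* Free energy, Jarzynski's equality, Langevin dynamics, Thermodynamic length, Relaxed controls

## 1. Introduction

Let $V$ be a potential energy and $\phi$ a reaction coordinate. In units in which the inverse temperature is $1$, the free energy along $\phi$ is

$$F(\xi)=-\ln\int e^{-V(x_1)}\,\delta(\phi(x_1)-\xi)\,dx_1 .$$

Latorre, Hartmann and Schütte [1] compute $\Delta F=F(\xi_1)-F(\xi_0)$ with a Langevin sampler in which the value $\xi(t)$ of $\phi$ is prescribed on $[0,\tau]$ by a control $u=\xi'$. Their main result, Theorem 2.6 of [1], is Jarzynski's equality [2] for the work $W$ of this control:

$$\mathbf E\,e^{-\ell}=1,\qquad \ell=W-\Delta F .$$

The equality holds for good and bad protocols alike, and [1] ends by asking how the protocol should be chosen. To make this question quantitative, write

$$\mathbf E\,e^{-\alpha\ell}=1+\alpha(\alpha-1)\,\mathcal D_\alpha,\qquad\alpha\in\mathbb R, \tag{1}$$

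with $\mathcal D_0$ and $\mathcal D_1$ defined by continuity. Jarzynski's equality is the case $\alpha=1$. The number $\mathcal D_0$ is the mean dissipated work, and $2\mathcal D_2/M$ is the relative mean square error of the estimator of $e^{-\Delta F}$ from $M$ trajectories.

In this paper we find the optimal size of $\mathcal D_\alpha$ for every $\alpha$. We work with compact, connected, regular level sets and the dynamics (2) below, which is that of [1] when $\phi$ is a Cartesian coordinate. Theorem 2.12 states that, over all deterministic protocols with $|u|\le K_\tau$,

$$\lim_{\tau\to\infty}\ \tau\,\inf\mathcal D_\alpha=\begin{cases}d_{\rm th}^2,&1/\tau\ll K_\tau\ll\tau,\\ d_{\rm co}^2,&K_\tau\gg\tau .\end{cases}$$

Here $d_{\rm th}$ is the thermodynamic length of the curve of conditional potentials, which in the first case is assumed to be embedded. The number $d_{\rm co}\le d_{\rm th}$ is the distance between the same endpoints within the convex hull of the curve. Because of inertia, the momenta hardly respond to a fast oscillation of the force, so a single control can realize any mixture of the potentials at negligible cost. The lower bound shows that, to leading order, it can achieve nothing more.

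Work identities for constrained Langevin dynamics and for general diffusions were proved in [3, 4]. For overdamped dynamics, [5] gives a non-asymptotic error bound along a given path. The thermodynamic length was derived by linear response in [6] and applied to free energy estimation in [7]. The closest results are the expansion of the work cumulants for a given smooth protocol in [8], and the central limit theorem and optimal schedule for annealed importance sampling along a given path in [9]. The gain from adding control parameters is studied within linear response in [10]. The slow-driving results [6–10] all restrict the protocol to vary on the time scale $\tau$. We remove this restriction, show that the thermodynamic length can then be beaten without any additional parameter, and identify the speed at which this happens. Kicks and oscillations in optimal inertial protocols were found earlier, at finite duration, in [11, 12].

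Several tools are borrowed. Convexification by oscillation is classical [13], as is the momentum shift in Lemma 2.5 [14, §30]. The variance computation in that lemma combines local stationarity and mixing, as in [9]. Lemma 2.3(a,b) is a variant of the variational formulas in [15, 16]. The lower bound uses forward and backward martingales [17] and a duality argument in the spirit of [18]. Its main new ingredient is the averaging estimate of Lemma 2.9.

Section 2 introduces the dynamics and proves the theorem. Section 3 contains the example, and Section 4 discusses the scope of the result.

## 2. Controlled Langevin dynamics

Let $V$ and $\phi$ be smooth functions on $\mathbb R^n$ or on a periodic quotient of it, with $n\ge2$. Let $I$ be a compact interval containing $\xi_0<\xi_1$. Throughout we assume:

**(A)** The set $\phi^{-1}(I)$ is compact, $\nabla\phi\ne0$ on it, and $\Sigma=\phi^{-1}(\xi_0)$ is connected.

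As in [1], put

$$B=\nabla\phi/|\nabla\phi|^2,\qquad f=B\cdot\nabla V-\nabla\cdot B .$$

The flow of $B$ gives diffeomorphisms $\Lambda_\xi:\Sigma\to\phi^{-1}(\xi)$. Write the pull-back of $e^{-V}\delta(\phi-\xi)\,dx_1$ under $\Lambda_\xi$ as $e^{-U_\xi(y)}dy$, where $dy$ is the Riemannian volume of $\Sigma$. By Liouville's formula,

$$F(\xi)=-\ln\int_\Sigma e^{-U_\xi}dy,\qquad \partial_\xi U_\xi=f\circ\Lambda_\xi .$$

A *protocol* is a deterministic Lipschitz function $\xi:[0,\tau]\to I$ with $\xi(0)=\xi_0$ and $\xi(\tau)=\xi_1$. Put $U(t)=U_{\xi(t)}$ and fix a friction $\gamma>0$. The state $X_t=(Y_t,P_t)\in T\Sigma$ solves

$$dY_t=P_t\,dt,\qquad DP_t=-\nabla U(t)(Y_t)\,dt-\gamma P_t\,dt+\sqrt{2\gamma}\,dw_t,\qquad X_0\sim\mu_{U_{\xi_0}} . \tag{2}$$

Here $D$ is the covariant differential, $w$ is a Brownian motion in a parallel frame, and $\mu_U\propto e^{-U(y)-|p|^2/2}dy\,dp$ is a probability measure. The configuration $\Lambda_{\xi(t)}(Y_t)$ lies on $\phi^{-1}(\xi(t))$, and the work is that of [1]:

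$$W=\int_0^\tau f(\Lambda_{\xi(t)}(Y_t))\,u(t)\,dt=U_{\xi_1}(Y_\tau)-U_{\xi_0}(Y_0)-\int_0^\tau\nabla U(t)(Y_t)\cdot P_t\,dt . \tag{3}$$

If $\phi$ is the first coordinate on $\mathbb R\times\mathbb T^{n-1}$, then (2) is equation (4) of [1] with scalar friction and without the decoupled normal momentum. For curved level sets it differs from the samplers of [1, 3]: the metric of $\Sigma$ is carried along by the flow, so the control does not change the kinetic energy.

Adding a function of $\xi$ to $U_\xi$ changes neither (2) nor $\ell$. We therefore normalize $\int U_\xi\,dy=0$. The convex hull

$$\mathcal C=\Big\{\int_I U_\xi\,\nu(d\xi):\ \nu\text{ a probability measure on }I\Big\}$$

is compact in every $C^r(\Sigma)$. Constants $C,c>0$ never depend on $\tau$, on the protocol, or on a variable element of $\mathcal C$.

*Generator and stationary distribution.* For a fixed potential $U$ the generator is

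$$L_U=A_U+\gamma S,\qquad A_U=p\cdot\nabla_y-\nabla U\cdot\nabla_p,\qquad S=\Delta_p-p\cdot\nabla_p,$$

where $\nabla_y$ is the horizontal gradient. In $L^2(\mu_U)$, the operator $A_U$ is antisymmetric and $S$ is symmetric. The measure $\mu_U$ is invariant, and detailed balance holds up to the reversal $p\mapsto-p$.

Let $\mathcal P$ denote the smooth functions on $T\Sigma$ that grow at most polynomially in $p$, together with all their horizontal and vertical derivatives. Let $\Pi$ be the Gaussian average over $p$. For vector fields $v$ on $\Sigma$ put $\operatorname{div}_Uv=\operatorname{div}v-\nabla U\cdot v$. Gaussian integration by parts gives

$$\Pi L_U\Phi=\operatorname{div}_U(\Pi\nabla_p\Phi),\qquad\Phi\in\mathcal P. \tag{4}$$

By Mehler's formula, $S$ is invertible on $\{\Phi\in\mathcal P:\Pi\Phi=0\}$, and $|\nabla_pS^{-1}\Phi|\le\|\nabla_p\Phi\|_\infty$. We write $\langle p\rangle=(1+|p|^2)^{1/2}$.

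**Lemma 2.1.** *Let $t\mapsto U(t)\in\mathcal C$ be measurable, and let $T_{t,t'}$ be the transition operators of (2).*

*(a) If $m\ge1$ and $|\Phi|\le\langle p\rangle^m$, then*

$$|T_{t,t'}\Phi(x)-T_{t,t'}\Phi(x')|\le C_me^{-c_m(t'-t)}\big(\langle p\rangle^m+\langle p'\rangle^m\big).$$

*(b) We have $\sup_t\mathbf Ee^{|P_t|^2/4}\le C$. If $|a_t(x)|\le c_t\langle p\rangle^2$ and $\mathcal A=\int_0^\tau a_t(X_t)\,dt$, then*

$$\|\mathcal A-\mathbf E\mathcal A\|_{L^4}^2\le C\int_0^\tau c_t^2\,dt .$$

*Proof.* Both $\mathcal V=\langle p\rangle^m$ and $\mathcal V=e^{|p|^2/4}$ satisfy $L_U\mathcal V\le-c\mathcal V+C$, uniformly in $U\in\mathcal C$. This gives the moment bounds.

Let $T^0$ be the unit-time kernel for $U=0$. The dynamics is hypoelliptic, and any two points of $T\Sigma$ are joined by the velocity lift of a smooth curve. By Hörmander's theorem and the support theorem, for each compact set there are $\varepsilon>0$ and a probability measure $\nu$ with $T^0(x,\cdot)\ge\varepsilon\nu$ on that set.

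The forces are uniformly bounded, so Girsanov's theorem gives $T^0(x,E)\le C\,T_{t,t+1}(x,E)^{1/2}$ for Borel sets $E$. Either $E$ or its complement has $\nu$-measure at least $1/2$. Hence, for $x,x'$ in the compact set,

$$|T_{t,t+1}(x,E)-T_{t,t+1}(x',E)|\le1-\varepsilon',\qquad\varepsilon'=(\varepsilon/2C)^2.$$

We now use the argument of [19], with $\mathcal V=\langle p\rangle^m$ and $\kappa>0$ small. A maximal coupling contracts the expectation of

$$\big(2+\kappa\mathcal V(x)+\kappa\mathcal V(x')\big)\mathbf 1_{x\neq x'}$$

by a fixed factor in each unit of time. This follows from the drift inequality when $\mathcal V(x)+\mathcal V(x')$ is large, and from the preceding overlap bound otherwise. Iteration proves (a).

For (b), consider the martingale $\mathbf E[\mathcal A\mid\mathcal F_k]$, $k=0,1,\dots$, preceded by $\mathbf E\mathcal A$. By (a), its $k$-th increment has $L^4$ norm at most $C\int_{(k-1)_+}^\tau e^{-c(t-k)}c_t\,dt$. The sum of the squares of these bounds is at most $C\int c_t^2\,dt$. Apply the inequalities of Burkholder and Minkowski. □

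**Corollary 2.2.** *For $U\in\mathcal C$ and mean-zero $h\in L^2(\mu_U)$ we have $\|e^{tL_U}h\|\le Ce^{-ct}\|h\|$. Moreover, $C_c^\infty(T\Sigma)$ is a core for $L_U$.*

*Proof.* By Lemma 2.1, the positive kernel $|e^{tL_U}(x,dx')-\mu_U(dx')|$ maps $\langle p\rangle$ to a function bounded by $Ce^{-ct}\langle p\rangle$. By detailed balance, so does its adjoint. Schur's test gives the first claim.

The second follows from the usual cutoff argument. Suppose that $h\in L^2$ is orthogonal to $(1-L_U)C_c^\infty$. Then $h$ is smooth by hypoellipticity, and $(-A_U+\gamma S)h=h$. Test this equation with $\kappa_R^2h$, where $\kappa_R$ is a cutoff function of $|p|/R$. Since $p\cdot\nabla_y\kappa_R=0$, we obtain $\|\kappa_Rh\|^2\le C\|h\|^2/R$. Hence $h=0$. □

### 2.1. The friction metric

For $U\in\mathcal C$ and $h\in L^2(\mu_U)$ define

$$g_U(h)=\int_0^\infty\operatorname{Cov}_U(h,e^{tL_U}h)\,dt .$$

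This is a nonnegative quadratic form, bounded by $C\operatorname{Var}_Uh$. On functions of $y$ it is the friction metric of [6]. The energy of a path $\Gamma:[0,1]\to\mathcal C$ is

$$\mathcal E(\Gamma)=\int_0^1g_{\Gamma(s)}(\Gamma'(s))\,ds .$$

We set

$$d_{\rm th}=\int_{\xi_0}^{\xi_1}\sqrt{g_{U_\xi}(\partial_\xi U_\xi)}\,d\xi,\qquad d_{\rm co}^2=\inf_\Gamma\mathcal E(\Gamma).$$

The infimum runs over all *polygons*, that is, continuous piecewise affine paths, in $\mathcal C$ from $U_{\xi_0}$ to $U_{\xi_1}$.

For $\Pi\Phi=0$, let $\|\Phi\|_{-1}=\|\nabla_pS^{-1}\Phi\|$, with norms taken in $L^2(\mu_U)$. This norm is dual to $\|\nabla_p\cdot\|$, and $\|\Phi\|_{-1}\le\|\Phi\|$. Below, "even" and "odd" refer to the variable $p$. For even $\psi\in\mathcal P$, the function $A_U\psi$ is odd, and we define

$$q_U(\psi)=\gamma^{-1}\|L_U\psi\|_{-1}^2=\gamma\|\nabla_p\psi\|^2+\gamma^{-1}\|A_U\psi\|_{-1}^2 .$$

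**Lemma 2.3.** *Let $U,U'\in\mathcal C$, and let $\psi\in\mathcal P$ be even.*

*(a) For $h\in L^2(\mu_U)$ we have $\operatorname{Cov}_U(\psi,h)^2\le q_U(\psi)g_U(h)$. In particular, $\operatorname{Var}_U\psi\le Cq_U(\psi)$.*

*(b) For $h\in C^\infty(\Sigma)$ there are even $\psi_n\in C_c^\infty$ such that $\operatorname{Cov}_U(\psi_n,h)$ and $q_U(\psi_n)$ both converge to $g_U(h)$.*

*(c) Let $\eta=\|U-U'\|_{C^1}$ and $h\in C^\infty(\Sigma)$. Then*

$$q_{U'}(\psi)\le(1+C\eta)q_U(\psi),\qquad g_{U'}(h)\le(1+C\eta)g_U(h),$$

$$|\operatorname{Cov}_{U'}(\psi,h)-\operatorname{Cov}_U(\psi,h)|\le C\eta\sqrt{q_U(\psi)g_U(h)} .$$

*Proof.* We may center $h$. By Corollary 2.2 there are $\Psi_n\in C_c^\infty$ with $\Psi_n\to(-L_U)^{-1}h$ and $e_n=L_U\Psi_n+h\to0$. Then

$$\gamma\|\nabla_p\Psi_n\|^2=-\langle\Psi_n,L_U\Psi_n\rangle\to g_U(h).$$

(a) The function $L_U^*\psi$ is the momentum reversal of $L_U\psi$. Therefore

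$$|\langle\psi,L_U\Psi_n\rangle|\le\|L_U\psi\|_{-1}\|\nabla_p\Psi_n\| .$$

Let $n\to\infty$. For the second claim take $h=\psi$.

(b) Let $\psi_n$ and $\psi_n^{\rm o}$ be the even and odd parts of $\Psi_n$. Since $h$ is even, $\langle\psi_n,h\rangle\to g_U(h)$. The odd part of the equation $L_U\Psi_n=e_n-h$ gives

$$L_U\psi_n=\gamma S(\psi_n-\psi_n^{\rm o})+e_n^{\rm o}.$$

Hence $\|L_U\psi_n\|_{-1}\le\gamma\|\nabla_p\Psi_n\|+o(1)$, so $\limsup q_U(\psi_n)\le g_U(h)$. Part (a) gives the reverse inequality.

(c) The density $d\mu_{U'}/d\mu_U=1+b$ depends only on $y$, and $\|b\|_{C^1}\le C\eta$. The two norms $\|\cdot\|_{-1}$ therefore differ by a factor $1+O(\eta)$. The odd function $(L_{U'}-L_U)\psi$ has norm at most $\eta\|\nabla_p\psi\|$. This proves the bound for $q_{U'}$.

Put $\tilde\psi=\psi-\mu_{U'}(\psi)$. The difference of the two covariances equals $\operatorname{Cov}_U(b\tilde\psi,h)$, and

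$$L_U(b\tilde\psi)=bL_U\psi+\tilde\psi\,p\cdot\nabla b .$$

Integration by parts in $p$ bounds the $\|\cdot\|_{-1}$ norm of the last term by $C\eta(\|\tilde\psi\|+\|\nabla_p\psi\|)$. Also $\|\tilde\psi\|^2\le C\operatorname{Var}_{U'}\psi\le Cq_U(\psi)$. Thus $q_U(b\tilde\psi)\le C\eta^2q_U(\psi)$, and (a) gives the covariance bound.

Finally, apply (a) and these two bounds to the sequence from (b) for $U'$. The result is $g_{U'}(h)\le(1+C\eta)\sqrt{g_{U'}(h)g_U(h)}$. □

In particular, $g_U(h)$ is jointly continuous in $U\in\mathcal C$ and in $h\in C^\infty(\Sigma)$ with the supremum norm. Taking $\psi=h$ in (a) shows that $g_U(h)>0$ for nonconstant $h$.

### 2.2. Free energy and Jarzynski's equality

Let $\mathbb P$ be the path law of (2). Run the reversed protocol from $\mu_{U_{\xi_1}}$, reverse time and momenta, and call the resulting path law $\mathbb Q$. The following relation is due to Crooks [20]; see also [3].

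**Lemma 2.4.** *For every protocol, $d\mathbb Q/d\mathbb P=e^{-\ell}$. In particular, $\mathbf Ee^{-\ell}=1$.*

*Proof.* For a piecewise constant $\xi$, let $W$ be the sum of the jumps of the potential energy. Detailed balance on each interval then gives the claim.

Approximate a Lipschitz protocol uniformly by such step functions. Both path laws converge in total variation, by Girsanov's theorem. The works converge pathwise and are uniformly bounded. □

Consequently (1) holds with

$$\mathcal D_\alpha=\mathbf E\,\chi_\alpha(e^{-\ell}),\qquad\chi_\alpha(z)=\frac{z^\alpha-1-\alpha(z-1)}{\alpha(\alpha-1)},$$

where $\chi_0(z)=z-1-\ln z$ and $\chi_1(z)=z\ln z-z+1$. Each $\chi_\alpha$ is convex, with $\chi_\alpha(1)=\chi_\alpha'(1)=0$ and $\chi_\alpha''(1)=1$. Inspection at $z=0,1,\infty$ shows that $\chi_\alpha(z)\ge c_\alpha(1-\sqrt z)^2$. Hence the Hellinger distance $\mathfrak h$ between $\mathbb P$ and $\mathbb Q$ satisfies

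$$\mathfrak h^2:=\mathbf E(1-e^{-\ell/2})^2\le C\,\mathcal D_\alpha . \tag{5}$$

By the Cauchy–Schwarz inequality, every square integrable path functional $\mathcal N$ satisfies

$$|\mathbf E_{\mathbb P}\mathcal N-\mathbf E_{\mathbb Q}\mathcal N|^2\le2\mathfrak h^2\big(\mathbf E_{\mathbb P}\mathcal N^2+\mathbf E_{\mathbb Q}\mathcal N^2\big). \tag{6}$$

### 2.3. Oscillating protocols

**Lemma 2.5.** *Let $\Gamma$ be a continuous, piecewise $C^1$ path in $\mathcal C$ from $U_{\xi_0}$ to $U_{\xi_1}$. Suppose that a family of protocols satisfies*

$$\varepsilon:=\sup_{t\le\tau}\|G_t\|_{C^2}=o(1/\tau),\qquad G_t=\int_0^t\big(U(t')-\Gamma(t'/\tau)\big)dt' .$$

*Then $\tau\mathcal D_\alpha\to\mathcal E(\Gamma)$ for every $\alpha\in\mathbb R$.*

*Proof.* Put $h_s=\Gamma'(s)-\mu_{\Gamma(s)}(\Gamma'(s))$. Since $\Delta F=\int_0^1\mu_{\Gamma(s)}(\Gamma'(s))\,ds$, formula (3) gives $\ell=\ell_1+\ell_2$ with

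$$\ell_1=\frac1\tau\int_0^\tau h_{t/\tau}(Y_t)\,dt,\qquad\ell_2=-\int_0^\tau\nabla\dot G_t(Y_t)\cdot P_t\,dt .$$

For $J_t=\nabla G_t\cdot p+\frac12|\nabla G_t|^2$ one computes $(\partial_t+L_{U(t)})J_t=\nabla\dot G_t\cdot p+e_t$, where

$$e_t=\nabla^2G_t(p,\,p+\nabla G_t)-\nabla\Gamma(t/\tau)\cdot\nabla G_t-\gamma p\cdot\nabla G_t .$$

By Itô's formula,

$$\ell_2=\int_0^\tau e_t(X_t)\,dt-J_\tau(X_\tau)+\sqrt{2\gamma}\int_0^\tau\nabla G_t\cdot dw_t .$$

Both $|e_t|$ and $|J_t|$ are at most $C\varepsilon\langle p\rangle^2$. Lemma 2.1(b) therefore yields

$$\|\ell_1-\mathbf E\ell_1\|_{L^4}=O(\tau^{-1/2}),\qquad\|\ell_2-\mathbf E\ell_2\|_{L^4}=O(\varepsilon\sqrt\tau)=o(\tau^{-1/2}).$$

The term $\ell_1$ is bounded and $\varepsilon\tau\to0$. Jensen's inequality in time and the exponential bound of Lemma 2.1(b) thus give $\limsup_\tau\mathbf Ee^{k|\ell|}<\infty$ for every $k$.

Fix $s\in(0,1)$ at which $\Gamma$ is $C^1$. The shifted processes $(X_{\tau s+t})_t$ are tight on bounded time intervals. Their forces are bounded in $C^1$ and converge weakly in time to $-\nabla\Gamma(s)$. Every limit therefore solves the martingale problem for $L_{\Gamma(s)}$ on the whole real line, with bounded moments. By Lemma 2.1(a), it is the stationary process.

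Lemma 2.1(a) also bounds covariances at time lag $r$ by $Ce^{-cr}$. Dominated convergence gives

$$\tau\operatorname{Var}\ell_1=2\int_0^1\!\!\int_0^{\tau(1-s)}\operatorname{Cov}\big(h_s(Y_{\tau s}),\,h_{s+r/\tau}(Y_{\tau s+r})\big)\,dr\,ds\ \longrightarrow\ 2\mathcal E(\Gamma).$$

The mean is controlled by Jarzynski's equality, since $e^{\mathbf E\ell}=\mathbf Ee^{-(\ell-\mathbf E\ell)}=1+O(1/\tau)$. Hence $\tau\mathbf E\ell^2\to2\mathcal E(\Gamma)$ and $\|\ell\|_{L^4}=O(\tau^{-1/2})$. Finally,

$$\big|\chi_\alpha(e^{-\ell})-\tfrac12\ell^2\big|\le C|\ell|^3e^{C|\ell|},$$

and the right side has expectation $O(\tau^{-3/2})$ by Hölder's inequality. □

**Corollary 2.6.** *Suppose that $K_\tau/\tau\to\infty$, and let $\epsilon>0$. For large $\tau$ there are protocols with $|u|\le K_\tau$ such that $\lim\tau\mathcal D_\alpha\le d_{\rm co}^2+\epsilon$ for every $\alpha$.*

*Proof.* Choose a polygon with vertices $\Gamma_0,\dots,\Gamma_k$, $k\ge2$, and energy below $d_{\rm co}^2+\epsilon$. By density and the continuity of $g$, we may assume that each interior vertex has the form $\Gamma_i=\int_IU_\xi\,m_i(\xi)\,d\xi$, with $m_i$ a continuous positive probability density.

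For $0<i<k$, let *loop $i$* sweep $I$ once in each direction at speed $2/(\delta m_i(\xi))$. It lasts for time $\delta$, its average potential is $\Gamma_i$, and it can be started at any point of $I$. Loops $0$ and $k$ rest for time $\delta$ at $\xi_0$ and $\xi_1$, respectively.

On the $i$-th edge we have $\Gamma(t/\tau)=(1-\theta(t))\Gamma_{i-1}+\theta(t)\Gamma_i$. Divide the corresponding time interval into slots of length $\delta$, and run loop $i-1$ or loop $i$ in each slot. Choose the loops so that the number of copies of loop $i$ completed so far is the integer part of $\delta^{-1}\int\theta\,dt$, taken over the elapsed slots.

Start the loops at $\xi_0$ on all edges but the last. On the last edge, use one preliminary slot to move to $\xi_1$ and start the loops there. Rest during incomplete slots.

This protocol has $\sup_t\|G_t\|_{C^2}\le C\delta$ and $|u|\le C_\Gamma/\delta$. Take $\delta=C_\Gamma/\min(K_\tau,\tau^2)$ and apply Lemma 2.5. □

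### 2.4. Arbitrary protocols

In this subsection we fix $\alpha$, a sequence $\tau\to\infty$, and arbitrary protocols such that

$$\tau\mathcal D_\alpha\to E<\infty . \tag{7}$$

By (5), $\mathfrak h=O(\tau^{-1/2})$. Let $\rho_t$ be the law of $X_t$ under $\mathbb P$. We measure the departure of the momenta from equilibrium by

$$\iota(t)=\sup\big\{|\rho_t(\Phi)|:\ \Phi\in\mathcal P,\ \Pi\Phi=0,\ \|\nabla_p\Phi\|_\infty\le1\big\}.$$

This function is bounded and lower semicontinuous.

**Lemma 2.7.** *Let $\Phi_t\in\mathcal P$ be piecewise $C^1$ in $t$, with jumps allowed. Suppose that $\Pi\Phi_t=0$, and put $\sigma^2=\int_0^\tau\|\nabla_p\Phi_t\|_\infty^2dt<\infty$. There is a path functional $\mathcal N$ with*

$$\mathbf E_{\mathbb P}\mathcal N=\int_0^\tau\rho_t(\Phi_t)\,dt,\qquad\mathbf E_{\mathbb Q}\mathcal N=0,\qquad\mathbf E_{\mathbb Q}\mathcal N^2=\frac1{2\gamma}\int_0^\tau\mathbf E_{\mathbb Q}|\nabla_pS^{-1}\Phi_t(X_t)|^2dt,$$

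*whose fourth central moments under both laws are at most $C\sigma^4$. Moreover,*

$$\int_0^\tau\iota(t)^2dt=O(1/\tau). \tag{8}$$

*Proof.* Put $\Theta_t=(2\gamma)^{-1}S^{-1}\Phi_t$. Let $\mathcal N$ be the sum, over the intervals $(t_1,t_2)$ of smoothness, of

$$\big[\Theta_t(X_t)\big]_{t_1}^{t_2}-\int_{t_1}^{t_2}(\partial_t+A_{U(t)}-\gamma S)\Theta_t(X_t)\,dt .$$

Apply Itô's formula to the reversed process. Under $\mathbb Q$, the functional $-\mathcal N$ is the terminal value of a martingale with quadratic variation

$$2\gamma\int_0^\tau|\nabla_p\Theta_t(X_t)|^2dt\le\sigma^2/(2\gamma).$$

Under $\mathbb P$, the functional $\mathcal N$ is a martingale with the same expression for its quadratic variation, plus $\int\Phi_t(X_t)\,dt$. Since $|\Phi_t|\le C\|\nabla_p\Phi_t\|_\infty\langle p\rangle$, the moment bounds follow from Burkholder's inequality and Lemma 2.1(b).

Once $\mathfrak h\le1/2$, inequality (6) gives

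$$\Big|\int_0^\tau\rho_t(\Phi_t)\,dt\Big|\le C\mathfrak h\sigma . \tag{9}$$

The function $\iota$ is a supremum of continuous functions. It is therefore the increasing limit of maxima $\iota_k$ over finite families of test functions, which we take closed under change of sign. On each cell of a fine partition, let $\Phi_t$ be $\iota_k$ times a maximizing test function, both evaluated at the left endpoint. Refining the partition in (9) gives $\int\iota_k^2\le C\mathfrak h(\int\iota_k^2)^{1/2}$. Monotone convergence proves (8). □

The definition of $\iota$ and identity (4) give two estimates that we use repeatedly. For $a\in C^\infty(\Sigma)$, and for smooth $\Phi$ supported in a fixed compact set,

$$\frac d{dt}\rho_t(a)=O(\iota\|a\|_{C^1}),\qquad\frac d{dt}\rho_t(\Phi)=\rho_t\big(\operatorname{div}_{U(t)}\Pi\nabla_p\Phi\big)+O(\iota\|\Phi\|_{C^3}). \tag{10}$$

The potentials $U(t)$ need not converge in any strong sense, so we average them twice. Define $\bar U(t),\hat U(t)\in\mathcal C$ by

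$$\frac{d\bar U}{dt}=U-\bar U,\qquad\frac{d\hat U}{dt}=\bar U-\hat U,\qquad\bar U(0)=\hat U(0)=U_{\xi_0}.$$

From now on let $G_t=\bar U(t)-\hat U(t)$. Then

$$U-\hat U=\dot G+2G. \tag{11}$$

We also put

$$j(t)=\iota(t)+\int_0^t(1+r)e^{-r}\iota(t-r)\,dr .$$

By (8), $\int_0^\tau j^2\,dt=O(1/\tau)$ and $\int_0^\tau j\,dt=O(1)$.

**Lemma 2.8.** *For every smooth vector field $v$ on $\Sigma$,*

$$|\rho_t(\operatorname{div}_{\bar U(t)}v)|+|\rho_t(\operatorname{div}_{\hat U(t)}v)|+|\rho_t(\nabla G_t\cdot v)|\le C\|v\|_{C^3}\,j(t). \tag{12}$$

*Along a subsequence there is a continuous path $\Gamma$ in $\mathcal C$ from $U_{\xi_0}$ to $U_{\xi_1}$ with the following properties. Both $\bar U(\tau s)$ and $\hat U(\tau s)$ converge to $\Gamma(s)$ in every $C^r$, uniformly in $s\in[0,1]$. For each $s$, the law $\rho_{\tau s}$ converges weakly to $\mu_{\Gamma(s)}$.*

*Proof.* Let $\|v\|_{C^3}\le1$, and write $\bar r=\rho_t(\operatorname{div}_{\bar U}v)$ and $\hat r=\rho_t(\operatorname{div}_{\hat U}v)$. Take $\Phi_v=\kappa(|p|^2)\,p\cdot v$, with a fixed cutoff $\kappa$ normalized so that $\Pi\nabla_p\Phi_v=v$. By (10),

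$$\frac{d\bar r}{dt}=\rho_t(\operatorname{div}_{U}v)-\bar r+O(\iota),\qquad\frac d{dt}\rho_t(\Phi_v)=\rho_t(\operatorname{div}_Uv)+O(\iota),\qquad\frac{d\hat r}{dt}=\bar r-\hat r+O(\iota).$$

Since $\Phi_v$ is odd, $\rho_t(\Phi_v)=O(\iota)$. The difference $z=\bar r-\rho_t(\Phi_v)$ therefore satisfies $\dot z=-z+O(\iota)$. All these quantities vanish at $t=0$. Integrating, and noting that $\rho_t(\nabla G\cdot v)=\hat r-\bar r$, we obtain (12).

For fixed $v$ and $\Phi\in C_c^\infty$, the functions $\bar r$ and $\rho_t(\Phi-\Pi\Phi)$ are Lipschitz in $t$, uniformly in the protocol. Their $L^2(0,\tau)$ norms tend to zero. Hence they tend to zero uniformly on $[0,\tau]$.

By (8) and (10),

$$|\rho_{\tau s}(a)-\rho_{\tau s'}(a)|\le C\|a\|_{C^1}|s-s'|^{1/2}.$$

Along a subsequence, the position marginals therefore converge, uniformly in $s$, to a weakly continuous family $m_s$.

Let $s_\tau\to s$, and let $U_*\in\mathcal C$ be a limit point of $\bar U(\tau s_\tau)$. Then $m_s(\operatorname{div}_{U_*}v)=0$ for all $v$. Since $\Sigma$ is connected, $m_s\propto e^{-U_*}dy$. By our normalization this determines $U_*$, and we call it $\Gamma(s)$.

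Thus $\bar U(\tau s_\tau)\to\Gamma(s)$ whenever $s_\tau\to s$. This implies that $\Gamma$ is continuous and that the convergence is uniform. The same then holds for the moving average $\hat U$. Since $\rho_{\tau s}(\Phi-\Pi\Phi)\to0$, we also have $\rho_{\tau s}\to\mu_{\Gamma(s)}$.

Clearly $\Gamma(0)=U_{\xi_0}$. The terminal law under $\mathbb Q$ is $\mu_{U_{\xi_1}}$, and $\mathfrak h\to0$, so $\Gamma(1)=U_{\xi_1}$. □

We stay on this subsequence. In particular,

$$\eta:=\sup_t\|G_t\|_{C^4}\to0 .$$

The next lemma shows that even observables do not feel the oscillating part of the force, although that force is of order one and acts for a time of order $\tau$.

**Lemma 2.9.** *For even $\psi\in C_c^\infty$ and all $0\le t_1\le t_2\le\tau$,*

$$\rho_{t_2}(\psi)-\rho_{t_1}(\psi)=\int_{t_1}^{t_2}\rho_t(L_{\hat U(t)}\psi)\,dt+O(\eta),$$

*where the constant may depend on $\psi$.*

*Proof.* Put $\Phi_t=\nabla G_t\cdot\nabla_p\psi$. By (11),

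$$\frac d{dt}\rho_t(\psi)=\rho_t(L_{\hat U}\psi)-\rho_t(\partial_t\Phi_t)-2\rho_t(\Phi_t).$$

The function $\Phi_t$ is odd, so the last term is $O(\eta\iota)$.

The tensor $H=\Pi\nabla_p^2\psi$ is symmetric, and $v_t:=\Pi\nabla_p\Phi_t=H\nabla G_t$. By (10),

$$\rho_t(\partial_t\Phi_t)=\frac d{dt}\rho_t(\Phi_t)-\rho_t(\operatorname{div}_{U(t)}v_t)+O(\eta\iota).$$

By (11) and (12),

$$\rho_t(\operatorname{div}_{U(t)}v_t)=\rho_t(\operatorname{div}_{\hat U}v_t)-\rho_t\big((\nabla\dot G+2\nabla G)\cdot v_t\big)=-\rho_t(\nabla\dot G\cdot H\nabla G)+O(\eta j).$$

Because $H$ is symmetric, $\nabla\dot G\cdot H\nabla G=\partial_ta_t$ with $a_t=\frac12\nabla G_t\cdot H\nabla G_t$. The first estimate in (10) now gives

$$\rho_t(\partial_t\Phi_t)=\frac d{dt}\rho_t(\Phi_t+a_t)+O(\eta j).$$

Integrate in time. The boundary terms are $O(\eta)$, and $\int_0^\tau j\,dt=O(1)$. □

**Lemma 2.10.** *For $N\ge1$, put $\Gamma_k=\Gamma(k/N)$ and $h_k=\Gamma_{k+1}-\Gamma_k$. Then*

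$$\limsup_{N\to\infty}\ N\sum_{k=0}^{N-1}g_{\Gamma_k}(h_k)\le E .$$

*Proof.* Fix $N$ and even functions $\psi_0,\dots,\psi_{N-1}\in C_c^\infty$. Apply Lemma 2.7 to

$$\Phi_t=\frac2\tau L_{\hat U(t)}\psi_k\qquad\text{for }k/N\le t/\tau<(k+1)/N .$$

Here $\sigma^2=O(1/\tau)$. Lemmas 2.8 and 2.9 give

$$\tau\,\mathbf E_{\mathbb P}\mathcal N\to2\sum_k\big(\mu_{\Gamma_{k+1}}(\psi_k)-\mu_{\Gamma_k}(\psi_k)\big).$$

In particular, the fourth moments of $\mathcal N$ are $O(\tau^{-2})$ under both laws.

The function $|\nabla_pS^{-1}L_U\psi_k|^2$ is bounded and continuous, and it depends continuously on $U$ in the supremum norm. The marginals of $\mathbb P$ and $\mathbb Q$ have the same limits, because $\mathfrak h\to0$. Hence

$$\tau\,\mathbf E_{\mathbb Q}\mathcal N^2\to2\sum_k\int_{k/N}^{(k+1)/N}q_{\Gamma(s)}(\psi_k)\,ds .$$

By (6) applied to $\mathcal N^2$, the quantity $\tau\mathbf E_{\mathbb P}\mathcal N^2$ has the same limit.

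Convexity and Taylor expansion at $z=1$ show that, for small $\varepsilon>0$,

$$\chi_\alpha(z)\ge b(1-z)-\tfrac12(1+C\varepsilon)b^2\qquad\text{for all }z>0,\ |b|\le\varepsilon .$$

Take $z=e^{-\ell}$, and let $b$ be $\mathcal N$ truncated at $\pm\varepsilon$. Under either law, the truncation changes the mean by at most $\varepsilon^{-3}\mathbf E\mathcal N^4=O(\tau^{-2})$. Lemma 2.4 therefore gives

$$\mathcal D_\alpha\ge\mathbf E_{\mathbb P}\mathcal N-\tfrac12(1+C\varepsilon)\mathbf E_{\mathbb P}\mathcal N^2-O(\tau^{-2}).$$

Multiply by $\tau$, let $\tau\to\infty$, and then let $\varepsilon\to0$. We obtain

$$E\ge\sum_k\Big[2\big(\mu_{\Gamma_{k+1}}(\psi_k)-\mu_{\Gamma_k}(\psi_k)\big)-\int_{k/N}^{(k+1)/N}q_{\Gamma(s)}(\psi_k)\,ds\Big]. \tag{13}$$

Let $\omega_N\to0$ be the modulus of continuity of $\Gamma$ in $C^1$ at scale $1/N$. We have

$$\mu_{\Gamma_{k+1}}(\psi)-\mu_{\Gamma_k}(\psi)=-\int_0^1\operatorname{Cov}_{\Gamma_k+\theta h_k}(\psi,h_k)\,d\theta .$$

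In (13), let $\psi_k$ run through $-N$ times the sequence of Lemma 2.3(b) for $(\Gamma_k,h_k)$. By Lemma 2.3(c), the lower limit of the $k$-th bracket is at least

$$2N(1-C\omega_N)\,g_{\Gamma_k}(h_k)-N(1+C\omega_N)\,g_{\Gamma_k}(h_k).$$

Sum over $k$ and let $N\to\infty$. □

**Lemma 2.11.** *If in addition $|u|\le K_\tau=o(\tau)$, then $\Gamma(s)\in\{U_\xi:\xi\in I\}$ for every $s$.*

*Proof.* Fix a smooth vector field $v$ and put

$$z_0(t)=\rho_t(\nabla G_t\cdot v),\qquad z_1(t)=\rho_t\big(\nabla(U(t)-\bar U(t))\cdot v\big).$$

By (12), $|z_0|\le C\min(j,\eta)$. Since $\dot G=U-\bar U-G$, estimate (10) gives $\dot z_0=z_1+O(\eta)$. The speed limit gives $|\dot z_1|\le C(1+K_\tau)$, and $z_1$ is bounded. Integration by parts yields

$$\int_0^\tau z_1^2\,dt=\int_0^\tau z_1\dot z_0\,dt+O(\eta\tau)\le C\Big(\eta+(1+K_\tau)\int_0^\tau j\,dt+\eta\tau\Big)=o(\tau).$$

Pass to a further subsequence on which $z_1(\tau s)\to0$ for almost every $s$ and all $v$ in a countable dense family. At such an $s$, every limit point $\zeta$ of $\xi(\tau s)$ satisfies

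$$\mu_{\Gamma(s)}\big(\nabla(U_\zeta-\Gamma(s))\cdot v\big)=0\qquad\text{for all }v .$$

Thus $\Gamma(s)=U_\zeta$. Continuity extends the conclusion to every $s$. □

### 2.5. The sharp form of Jarzynski's equality

For $K\in(0,\infty]$, let $\mathcal D^*_\alpha(\tau,K)$ be the infimum of $\mathcal D_\alpha$ over all protocols of duration $\tau$ with $|u|\le K$. We can now prove the main theorem.

**Theorem 2.12.** *Assume (A), consider the dynamics (2), and let $\alpha\in\mathbb R$. Every protocol satisfies*

$$\mathbf E\,e^{-\alpha(W-\Delta F)}=1+\alpha(\alpha-1)\mathcal D_\alpha,$$

*and the least possible value of $\mathcal D_\alpha$ behaves as follows.*

*(i) If $K_\tau/\tau\to\infty$, in particular if there is no speed limit, then*

$$\lim_{\tau\to\infty}\tau\,\mathcal D^*_\alpha(\tau,K_\tau)=d_{\rm co}^2 .$$

*(ii) Suppose that the normalized family $\xi\mapsto U_\xi$ is injective on $I$ and has nowhere vanishing derivative. If $\tau K_\tau\to\infty$ and $K_\tau/\tau\to0$, then*

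$$\lim_{\tau\to\infty}\tau\,\mathcal D^*_\alpha(\tau,K_\tau)=d_{\rm th}^2 .$$

*Proof.* The identity follows from Lemma 2.4.

*Upper bounds.* In case (i), use Corollary 2.6. In case (ii), the integrand defining $d_{\rm th}$ is continuous and positive. Let $\zeta_*:[0,1]\to[\xi_0,\xi_1]$ be the parametrization proportional to thermodynamic length. The protocol $\xi(t)=\zeta_*(t/\tau)$ has speed $O(1/\tau)$, so it is admissible for large $\tau$. Lemma 2.5 applies with $\varepsilon=0$ and gives $\tau\mathcal D_\alpha\to d_{\rm th}^2$.

*Lower bounds.* Choose durations and admissible protocols satisfying (7) with $E=\liminf\tau\mathcal D_\alpha^*(\tau,K_\tau)$. Let $\Gamma$ be the path from Lemma 2.8.

By Lemma 2.3(c), the polygon through the points $\Gamma_k$ has energy at most

$$(1+C\omega_N)\,N\sum_kg_{\Gamma_k}(h_k).$$

Lemma 2.10 gives $d_{\rm co}^2\le E$, which proves (i).

In case (ii), Lemma 2.11 and injectivity give $\Gamma(s)=U_{\zeta(s)}$, where $\zeta$ is continuous and runs from $\xi_0$ to $\xi_1$. Write $\zeta_k=\zeta(k/N)$. As $N\to\infty$, uniformly in $k$,

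$$h_k=(\zeta_{k+1}-\zeta_k)\big(\partial_\xi U_{\zeta_k}+o(1)\big)$$

in the supremum norm. By the continuity and positivity of $g$,

$$\sqrt{g_{\Gamma_k}(h_k)}=(1+o(1))\,\Big|\int_{\zeta_k}^{\zeta_{k+1}}\sqrt{g_{U_\xi}(\partial_\xi U_\xi)}\,d\xi\Big| .$$

The Cauchy–Schwarz inequality gives $N\sum_kg_{\Gamma_k}(h_k)\ge(1-o(1))d_{\rm th}^2$. Lemma 2.10 now yields $d_{\rm th}^2\le E$. □

## 3. Analytical illustration

On $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, take $\phi(x_1)=\xi$ for $x_1=(\xi,y)$, and

$$V(\xi,y)=\lambda(\cos\xi\,\sin y+\sin\xi\,\cos2y),\qquad I=[0,\pi],\quad\xi_0=\tfrac15,\quad\xi_1=\pi-\tfrac15 .$$

Then $U_\xi=V(\xi,\cdot)$, and the hypotheses of both parts of Theorem 2.12 on the potential hold. Pulling from $\xi_0$ to $\xi_1$ forces the mass across a barrier in the uncontrolled variable $y$.

**Proposition 3.1.** *For large $\lambda$, with constants depending only on $\gamma$,*

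$$d_{\rm th}^2\ge c\,e^{\lambda/3},\qquad d_{\rm co}^2\le C\lambda^4 .$$

*The straight segment from $U_{\xi_0}$ to $U_{\xi_1}$ also has energy at least $c\,e^{\lambda/3}$.*

*Proof.* Put $z=\sin y$. Along the pulling path and along the straight segment, the potentials have the form

$$U=\lambda\big(az+b(1-2z^2)\big),\qquad|a|\le1,\quad\sin\tfrac15\le b\le1 .$$

On $\{|z|\le1/4\}$ we have $U-\min U\ge15b\lambda/8\ge0.37\lambda$. Since $|\partial_yU|\le3\lambda$, this set has probability at most $C\lambda e^{-0.37\lambda}\le Ce^{-\lambda/3}$.

Choose a smooth function $\psi(y)$ that equals $\operatorname{sign}z$ outside this set. Then

$$q_U(\psi)=\gamma^{-1}\mu_U(\psi'^2)\le Ce^{-\lambda/3}.$$

As $\lambda\to\infty$, the mean of $\psi$ tends to $-1$ at the initial point and to $1$ at the final point. Along either path $\Gamma$, Lemma 2.3(a) therefore gives

$$1\le\int_0^1|\operatorname{Cov}_\Gamma(\psi,\Gamma')|\,ds\le Ce^{-\lambda/6}\int_0^1\sqrt{g_\Gamma(\Gamma')}\,ds .$$

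This proves both lower bounds.

For the upper bound, note that $0=\frac12(U_0+U_\pi)\in\mathcal C$, and use the polygon $U_{\xi_0}\to0\to U_{\xi_1}$. Since $\cos\frac15>4\sin\frac15$, each potential $U$ on it is monotone on the two half circles joining $y=\pm\pi/2$. Integrating from the minimum along these arcs gives the Poincaré inequality

$$\operatorname{Var}_U\varphi\le\pi^2\mu_U(\varphi'^2).$$

For $h=U_{\xi_0}$ or $h=U_{\xi_1}$, let $v$ be the gradient field solving $\operatorname{div}_Uv=h-\mu_U(h)$. The Poincaré inequality gives $\|v\|\le C\lambda$. The equation itself then gives $\|v'\|\le C\lambda^2$.

We have $\operatorname{div}_Uv=A_U(pv)-(p^2-1)v'$. Hence every even $\psi\in C_c^\infty$ satisfies

$$\operatorname{Cov}_U(\psi,h)=-\langle A_U\psi,pv\rangle-\langle\partial_p\psi,pv'\rangle\le\sqrt{q_U(\psi)}\,\big(\gamma\|v\|^2+\gamma^{-1}\|v'\|^2\big)^{1/2}.$$

Lemma 2.3(b) yields $g_U(h)\le C\lambda^4$, so the polygon has energy at most $C\lambda^4$. □

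Fix a large $\lambda$ and let $\tau\to\infty$. In this example, every family of protocols with speed $o(\tau)$ has weight variance at least $(c\,e^{\lambda/3}+o(1))/\tau$. Oscillating the same coordinate reduces the variance to at most $(C\lambda^4+o(1))/\tau$. The improvement uses values of $\xi$ outside $[\xi_0,\xi_1]$, and it also beats linear interpolation between the two end potentials.

## 4. Outlook and conclusions

We have supplemented Jarzynski's equality for the controlled Langevin sampler (2) with the optimal leading correction for every exponential moment. One constant governs the mean dissipation, the variance of the weights and all other moments. Under the hypotheses of Theorem 2.12(ii), the thermodynamic length is optimal among all protocols of speed $o(\tau)$. At speeds much larger than $\tau$, it is replaced by the distance in the convex hull of the potentials.

The proofs use only that $U_\xi$ is a smooth family on a compact connected Riemannian manifold. They therefore apply without change to alchemical transitions with one parameter.

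The theorem concerns the difference of free energies between two given endpoints, and it measures cost in physical time. It does not count the small time steps needed to resolve an oscillating protocol; in a simulation one could instead use the averaged potential, to which Lemma 2.5 applies with the same proof. We have not treated noncompact level sets, such as those in the numerical example of [1], feedback controls, or samplers whose kinetic metric changes with $\xi$. The value of the optimal constant at the critical speed $K_\tau\asymp\tau$ also remains open.
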